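# Optimal Complexity of Inexact First-order Methods for Nonsmooth Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Balzano, Needell and Lyu (2024) showed that tangential block majorization-minimization (tBMM) reaches an $\varepsilon$-stationary point of a constrained nonsmooth Riemannian problem in $O(\varepsilon^{-2})$ iterations if the subproblem errors are summable. We determine the optimal exponent when the smooth part has a Lipschitz Hessian and stationarity is measured by the first-order decrease available in a tangent ball of fixed radius. A variant of tBMM with momentum needs $O(\varepsilon^{-11/6})$ iterations and tolerates errors that do not decay. Conversely, every deterministic first-order method needs $\Omega(\varepsilon^{-11/6})$ iterations in high dimension, even if it knows the manifold and solves convex subproblems exactly. The exponent $11/6$ comes from the interaction of nonsmoothness and curvature: if either is absent, the same algorithm needs $O(\varepsilon^{-7/4})$ iterations.

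## 1. Introduction

Consider the block Riemannian problem

$$\min_{\theta\in\Theta=\Theta^{(1)}\times\dots\times\Theta^{(m)}} f(\theta):=\varphi(\theta)+\psi(\theta). \tag{1}$$

Each $\Theta^{(i)}$ is a closed subset of a smooth submanifold $\mathcal M^{(i)}$ of a Euclidean space. The function $\varphi$ is smooth, and $\psi$ is convex and Lipschitz on the ambient space. Sparse principal component analysis on the Stiefel manifold is a standard instance.

**Motivation: going below $\varepsilon^{-2}$.** An iteration of tBMM [1] evaluates the block gradients and solves one strongly convex problem in each tangent space. Theorem 3.1 of [1] bounds the number of iterations by $O(\varepsilon^{-2})$. In the applications considered there, $\varphi$ is a polynomial. For smooth unconstrained problems, such regularity permits the faster rate $\varepsilon^{-7/4}$. We ask how much acceleration survives in (1).

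Here is a special case of the answer. The measure $S_r$, defined in Section 3.1, equals the norm of the Riemannian gradient when $m=1$, $\psi=0$ and $\Theta=\mathcal M$.

**Corollary 1.1.** *Let $\Theta=\mathcal M$ be compact, let $\varphi$ be $C^3$, and fix a sufficiently small $r>0$. Algorithm 1 produces a point with $S_r\le\varepsilon$ in $O(\varepsilon^{-11/6})$ iterations. For some $c>0$ independent of $\varepsilon$, this remains true if every gradient has error at most $c\varepsilon$ and every subproblem has optimality gap at most $c\varepsilon^2$.*

**Why $11/6$.** A run of $\sqrt{\tau/\varepsilon}$ momentum steps in a tangent ball of radius $\tau$ either certifies stationarity or decreases the objective by about $\varepsilon\tau$. The total cost is therefore about $\varepsilon^{-3/2}\tau^{-1/2}$.

The manifold departs from this ball by $\tau^2$, and $\psi$ can feel the departure at first order. We smooth $\psi$ at scale $\varepsilon$ and move the linear effect of the departure into the smooth part. The remaining error $\tau^4/\varepsilon$ is affordable up to $\tau\asymp\varepsilon^{2/3}$. The lower bound shows that the resulting exponent is intrinsic.

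### 1.1. Related Works

Bounds of order $\varepsilon^{-2}$ for nonsmooth problems on manifolds appear in [1, 2, 3] and, for an infeasible inexact method, in [4]. We know of no published bound with a smaller exponent for (1).

For smooth unconstrained problems with Lipschitz Hessian, the rate $\varepsilon^{-7/4}$ is attained in [5, 6], and Zhou [7] proved it optimal. Hölder Hessians are treated in [8]. Criscitiello and Boumal [9] obtained $\widetilde O(\varepsilon^{-7/4})$ on manifolds, without constraints or nonsmooth terms. We adopt their strategy of running momentum in one tangent space at a time.

Our inner loop is a form of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [10], with the extrapolated query point of Patitucci, Jiang and Mokhtari [11]. Composite and constrained conversions for stochastic problems appear in [12, 13]. In particular, [12] uses anchored steps and a local composite gap. Our measure is the trust-region criticality measure of [14, 15].

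The preprint [16] gives an $\Omega(\varepsilon^{-2})$ barrier for constrained problems despite higher-order smoothness. Such statements depend on the measure. Our bounds also return to $\varepsilon^{-2}$ at radius $r\asymp\varepsilon$, the scale of a proximal gradient step.

Our lower bound uses the resisting-oracle and zero-chain method [17, 18]. It delays information with quadratic paths, as in [7].

### 1.2. Our Contributions

1. **Iteration complexity.** We obtain $O(\varepsilon^{-11/6}r^{-1/6})$ iterations at every admissible radius $r\ge\varepsilon$, with blocks, constraints and a nonsmooth term (Theorem 3.2).
2. **Optimality.** We prove a matching lower bound on an explicit manifold known to the algorithm (Theorem 3.3). Thus the smooth rate $\varepsilon^{-7/4}$ cannot extend to (1).
3. **Robustness.** The optimality gaps need only be small on average. Under the summability hypothesis of [1], the complexity at fixed radius is $o(\varepsilon^{-2})$.

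### 1.3. Preliminaries and Notations

Let $\mathcal M=\prod_i\mathcal M^{(i)}$, with ambient space $\mathbb E$ and the induced metric. Write $T_\theta\subset\mathbb E$ for the tangent space and $R_\theta$ for the product of smooth block retractions. Put $|u|=\max_i\|u^{(i)}\|$ and

$$T_\theta(r)=\{u\in T_\theta:\ |u|\le r,\ R_\theta(u)\in\Theta\}.$$

Let $L_\psi>0$ be a Lipschitz constant of $\psi$. Fix an orthogonal projection $\Pi$ with $\psi=\psi\circ\Pi$; the identity is always allowed. Given $\theta$ and $y\in\mathbb E$, define

$$q(\eta)=R_\theta(\eta)-\theta-\eta,\qquad p_y(\eta)=\varphi(R_\theta(\eta))-\varphi(\theta)+\langle y,q(\eta)\rangle .$$

The Moreau envelope is $\psi_\mu(x)=\min_{x'}\{\psi(x')+\|x-x'\|^2/(2\mu)\}$, with $\psi_0=\psi$. We write $f_\mu=\varphi+\psi_\mu$, and $\psi^*$ for the convex conjugate. Matrices carry the Frobenius norm unless stated otherwise.

## 2. Algorithm

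The algorithm runs $T$ epochs of $n$ iterations, so $N=nT$ iterations in total. The constant $L$ comes from assumption (A2) below.

> **Algorithm 1 (tBMM with momentum).**
>
> **Input:** $\theta_0\in\Theta$, radius $\tau$, smoothing parameter $\mu\ge0$, integers $n,T\ge1$. Set $\alpha=1/(2n)$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\theta=\theta_{t-1}$, $D=T_\theta(\tau)$ and $y=\nabla\psi_\mu(\theta)$, with $y=0$ if $\mu=0$. Define
> $$H(x)=\psi_{\mu/2}(x-\tfrac\mu2y)+\tfrac\mu4\|y\|^2,\qquad h(u)=H(\theta+u)-H(\theta).$$
> 2. Set $x_0=u_0=0$. For $k=1,\dots,n$, put $\eta_k=x_{k-1}+\frac\alpha2u_{k-1}$ and compute $g_k$ with $\|g_k-\nabla p_y(\eta_k)\|\le e$. Find $u_k\in D$ minimizing, up to an optimality gap $\Delta_{t,k}$,
> $$G_k(u)=\alpha\big(\langle g_k,u\rangle+h(u)\big)+\tfrac{L\alpha^2}{4}\|u-u_{k-1}\|^2$$
> over $D$. Set $x_k=x_{k-1}+\alpha u_k$.
> 3. Set $\bar\eta=\frac1n\sum_k\eta_k$, $z_t=R_\theta(\bar\eta)$ and $\mathcal C=\{\bar\eta/5,\ x_n-\bar\eta,\ 2x_n\}$.
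> 4. Choose $\theta_t\in\Theta$ with
> $$f_\mu(\theta_t)\le\min\Big\{f_\mu(\theta),\ \min_{\eta\in\mathcal C}f_\mu(R_\theta(\eta))+\zeta_t\Big\}.$$
>
> **Output:** $z_1,\dots,z_T$.

If $\psi$ is a sum over blocks, minimizing $G_k$ splits into $m$ strongly convex tangential subproblems, as in tBMM. Otherwise it is one joint subproblem. The tolerance $\zeta_t\ge0$ allows an inexact retraction in Step 4.

## 3. Statement of Results

### 3.1. Optimality and Complexity Measures

Define

$$\ell_\theta(u)=-\langle\operatorname{grad}\varphi(\theta),u\rangle+\psi(\theta)-\psi(\theta+u),\qquad S_r(\theta)=\frac1r\max_{u\in T_\theta(r)}\ell_\theta(u).$$

The function $\ell_\theta$ is concave and vanishes at $0$. Hence $S_r$ is nonincreasing in $r$ as long as $T_\theta(r)$ is convex.

**Comparison with [1].** Let $T^*_{\theta^{(i)}}$ be the lifted constraint sets of [1], which are assumed convex there. Let $r\le1$ with $T_\theta(r)$ convex, and let $V$ attain the maximum above. Choose $\xi\in\partial\psi(\theta+V)$ from the optimality condition for $V$. For $u\in T_\theta(r)$,

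$$-\langle\operatorname{grad}\varphi(\theta)+\xi,u\rangle\le-\langle\operatorname{grad}\varphi(\theta)+\xi,V\rangle\le\ell_\theta(V).$$

Rescaling by $r$ gives

$$\sum_{i=1}^m\ \sup_{u\in T^*_{\theta^{(i)}},\,\|u\|\le1}-\langle\operatorname{grad}_i\varphi(\theta)+\xi^{(i)},u\rangle\le S_r(\theta). \tag{2}$$

For $\psi=0$, the left side is the measure of [1] up to its fixed normalizing constant. For $\psi\ne0$ it has the same form, with $V$ in place of the tBMM step. That step has length $O(\varepsilon)$ at the iterate certified in [1], so the nonsmooth guarantee there corresponds to $r\asymp\varepsilon$.

**Limit points.** Suppose $\theta^j\to\theta$ and $S_r(\theta^j)\to0$ for a fixed $r$. For small feasible $u\in T_\theta$, the inverse function theorem gives $u_j\to u$ with $R_{\theta^j}(u_j)=R_\theta(u)$. Then $\ell_\theta(u)=\lim_j\ell_{\theta^j}(u_j)\le0$. Thus $\theta$ is stationary, also when $\psi\neq0$.

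### 3.2. Statement of Results

Let $\mathcal K=\{\theta\in\Theta:f(\theta)\le f(\theta_0)+1\}$.

**(A1)** The function $\varphi$ is $C^1$ and $f\ge f^*$ on $\Theta$. There is $\bar r\in(0,1]$ such that the retraction is defined for $|u|\le\bar r$, and $T_z(\bar r)$ is convex, at every $z\in\mathcal K$ and every $z=R_\theta(u)$ with $\theta\in\mathcal K$, $u\in T_\theta(\bar r)$.

**(A2)** There are $\nu\in[0,1]$, $\kappa\ge0$ and $L,\rho>0$ such that the following hold at every $\theta\in\mathcal K$.

- **(i)** (Curvature seen by $\psi$) $\|\Pi\, Dq(\eta)\|\le\kappa\|\eta\|$ on $T_\theta(\bar r)$.
- **(ii)** (Smoothness) If $y=\Pi y$ and $\|y\|\le L_\psi$, there is a symmetric operator $Q$ with $\|Q\|\le L$ and
$$\|\nabla p_y(\eta)-\nabla p_y(0)-Q\eta\|\le\rho\|\eta\|^{1+\nu}\quad\text{on }T_\theta(\bar r).$$
- **(iii)** (Change of base point) If $\eta\in T_\theta(\bar r/4)$, $z=R_\theta(\eta)$ and $w\in T_z(\bar r/4)$, there is $v\in T_\theta$ with $R_\theta(\eta+v)=R_z(w)$, $|v|\le2|w|$ and
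$$(\|\operatorname{grad}\varphi(z)\|+L_\psi)\,\|DR_\theta(\eta)v-w\|\le\rho\|\eta\|^\nu\|w\|^2 .$$

Here linear maps carry the operator norm. The next proposition shows that these conditions add only regularity of $\varphi$ to the setting of [1].

**Proposition 3.1.** *Suppose $\mathcal K$ is compact, and each block is either unconstrained or has convex lifted constraint sets as in [1, (A2)(iii)]. If $\varphi$ is locally $C^{2,\nu}$ on $\mathcal M$ with $\nu\in(0,1]$, then (A1) and (A2) hold. If $\varphi$ is locally $C^{1,1}$, they hold with $\nu=0$.*

When $\kappa=0$ we take $\mu=0$, and every error term containing $1/\mu$ is read as zero. When $\kappa>0$ we require $0<\mu\le2/L_\psi^2$.

**Theorem 3.2 (Convergence).** *Assume (A1) and (A2), and let $0<\tau\le r\le\bar r$. Put $\bar\tau=\sqrt m\,\tau$ and $M=f(\theta_0)-f^*+\mu L_\psi^2/2$.*

**(i)** *Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^TS_r(z_t)\le\frac{120M}{T\tau}+\frac{\mu L_\psi^2}{2r}+\sqrt m\Big(160\rho\bar\tau^{1+\nu}+\frac{32\kappa^2\bar\tau^3}{\mu}+\frac{5L\bar\tau}{n^2}\Big)+\mathrm{Err}, \tag{3}$$

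*where*

$$\mathrm{Err}=\frac{120}{T\tau}\Big(\sum_t\zeta_t+\sum_{t,k}\Delta_{t,k}\Big)+36\sqrt m\Big(e+\frac1N\sum_{t,k}\sqrt{L\Delta_{t,k}}\Big).$$

**(ii)** *Let $0<\varepsilon\le r$. With the parameters in (10) below, $\min_tS_r(z_t)\le\varepsilon$ after*

$$N=O\Big(\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+\varepsilon^{-3/2}r^{-1/2}+\mathbf 1_{\kappa>0}\,\varepsilon^{-11/6}r^{-1/6}\Big)$$

*iterations. This holds whenever $e\le c\varepsilon$, the mean of the $\Delta_{t,k}$ is at most $c\varepsilon^2$, and the mean of the $\zeta_t$ is at most $c\varepsilon\tau$. The constants depend only on $m,L,\rho,\kappa,L_\psi$ and $f(\theta_0)-f^*$. In particular, $N=O(\varepsilon^{-11/6})$ for fixed $r$ and $\nu\ge1/2$.*

**(iii)** *Fix $r$, let $\nu>0$, and let $e=\zeta_t=0$. If the gaps, in order of occurrence, are bounded by a fixed summable sequence, then $N=o(\varepsilon^{-2})$ iterations suffice.*

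At $\nu=0$ or $r=\varepsilon$, part (ii) gives the exponent $2$ of [1].

For the lower bound, take $m=1$, $\theta_0=0$ and

$$\Theta=\mathcal M=\mathcal P_d:=\{(X,Y,y)\in\mathbb R^{d\times d}\times\mathbb R^{d\times d}\times\mathbb R^d:\ Y=X^\top X\}.$$

The retraction adds the tangent increments to $X$ and $y$, and recomputes $Y$.

An *oracle call* submits a point $x\in\mathbb E$ and a closed proper strongly convex function $G:\mathbb E\to\mathbb R\cup\{\infty\}$. It receives $\varphi(x)$, $\nabla\varphi(x)$, $\psi(x)$ and the minimizer of $\psi+G$. This covers proximal steps and tangential subproblems. Computations involving only the manifold are free.

**Theorem 3.3 (Optimality).** *There are absolute constants $c,C_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $r\in[\varepsilon,1]$, and let $d$ be sufficiently large. For every deterministic algorithm making at most*

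$$c\,\varepsilon^{-11/6}r^{-1/6}$$

*calls, there are $\varphi$ and $\psi$ for which its output $\theta\in\mathcal P_d$ has $S_r(\theta)>\varepsilon$. Moreover:*

- *$\varphi$ has $C_0$-Lipschitz gradient and $(1/r)$-Lipschitz Hessian;*
- *$\psi$ is convex and $3$-Lipschitz;*
- *$f\ge0$, $f(0)\le18$, and $f$ has compact sublevel sets on $\mathcal P_d$;*
- *(A1) and (A2) hold with $\bar r=\nu=1$, $\kappa=2$, $L=C_0+6$ and $\rho=1/r$.*

*On this class, Algorithm 1 attains the same order of calls.*

At $r=1$ all the constants are absolute, and the complexity is $\Theta(\varepsilon^{-11/6})$.

## 4. Applications

### 4.1. Constrained Block Riemannian Gradient Methods

If $\psi=0$, take $\Pi=0$, so that $\kappa=0$. Proposition 3.1, Theorem 3.2 and (2) give the following.

**Corollary 4.1.** *In the setting of Proposition 3.1 with $\nu=1$ and $\psi=0$, Algorithm 1 finds a point with $S_{\bar r}\le\varepsilon$ in $O(\varepsilon^{-7/4})$ iterations. Under the constraint assumptions of [1], the same bound holds for $\varepsilon$-stationarity as defined there.*

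We also have $\kappa=0$ if $\psi$ depends only on Euclidean blocks with retraction $\theta+u$. The rate for $S_{\bar r}$ is then again $O(\varepsilon^{-7/4})$.

### 4.2. Nonsmooth Problems on the Stiefel Manifold

Corollary 1.1 applies to the problem of [2] and [1, Section 4.3] whenever $\varphi$ is $C^3$. For $\psi=\lambda\|\cdot\|_1$, the function $H$ is a shifted Huber function. Each subproblem is then the tangent-space subproblem of [2] with this replacement and a ball constraint.

## 5. Conclusion and Limitations

With a Lipschitz Hessian and a fixed stationarity radius, the deterministic first-order complexity of (1) has exponent $11/6$.

The improvement over [1] has three costs. It needs a smoother $\varphi$. It uses momentum, simultaneous block updates and derivatives of the retraction. For $\psi\ne0$, it lowers the complexity only at radii $r\gg\varepsilon$.

The lower bound concerns deterministic methods on $\mathcal P_d$ in high dimension. It does not settle randomized methods, or the exponent for the Stiefel manifold in particular.

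## Appendix A. Preliminary Lemmas

**Lemma A.1.** *Let $\theta,y,H$ be as in Algorithm 1. Then $y=\Pi y$, $\|y\|\le L_\psi$, and:*

- **(a)** $\psi_\mu\le\psi\le\psi_\mu+\mu L_\psi^2/2$.
- **(b)** $H^*(\xi)=\psi^*(\xi)+\frac\mu2\|\xi\|^2-\frac\mu4\|\xi-y\|^2$.
- **(c)** $H(\theta)=\psi_\mu(\theta)$, *and* $H(\theta)+H^*(\xi)-\langle\xi,\theta\rangle\ge\frac\mu4\|\xi-y\|^2$ *for all $\xi$.*
- **(d)** $\psi_\mu(x+q)\le H(x)+\langle y,q\rangle+\|\Pi q\|^2/\mu$ *for $x,q\in\mathbb E$. If $\mu=0$, this holds without the last term when $\Pi q=0$.*

*Proof.* Every $\xi\in\operatorname{dom}\psi^*$ satisfies $\xi=\Pi\xi$ and $\|\xi\|\le L_\psi$. The case $\mu=0$ is immediate. For $\mu>0$ we have

$$\psi_\mu(x)=\max_\xi\big\{\langle\xi,x\rangle-\psi^*(\xi)-\tfrac\mu2\|\xi\|^2\big\}.$$

This gives (a). The same formula for $\psi_{\mu/2}$ gives (b).

At $x=\theta$ the maximand is $\mu$-strongly concave with maximizer $y$. Hence $\langle\xi,\theta\rangle-H^*(\xi)\le\psi_\mu(\theta)-\frac\mu4\|\xi-y\|^2$, with equality at $\xi=y$. This proves (c).

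For (d), insert $\langle\xi,q\rangle\le\langle y,q\rangle+\frac\mu4\|\xi-y\|^2+\|\Pi q\|^2/\mu$ into the formula for $\psi_\mu(x+q)$. ∎

**Lemma A.2.** *Let $G$ be continuous and $\sigma$-strongly convex on a compact convex set $D$ of diameter at most $2\bar\tau$. If $u'\in D$ has optimality gap at most $\Delta$, then for all $u\in D$,*

$$G(u')\le G(u)-\tfrac\sigma2\|u-u'\|^2+\Delta+2\bar\tau\sqrt{2\sigma\Delta}.$$

*Proof.* The minimizer $u^\circ$ satisfies $G(u)\ge G(u^\circ)+\frac\sigma2\|u-u^\circ\|^2$. In particular $\|u'-u^\circ\|\le\sqrt{2\Delta/\sigma}$. Now use $\|u-u^\circ\|^2\ge\|u-u'\|^2-4\bar\tau\|u'-u^\circ\|$. ∎

## Appendix B. Proofs of Proposition 3.1 and Corollary 1.1

*Proof of Proposition 3.1.* Compactness of $\mathcal K$ gives the lower bound $f^*$. We work blockwise over a compact neighborhood of $\mathcal K$ in $\mathcal M$.

The lifted set of [1] consists of the feasible tangent vectors whose retractions lie within a fixed geodesic distance of the base point. For small $\bar r$, this distance condition is automatic when $|u|\le\bar r$. So each factor of $T_z(\bar r)$ is a ball, or the intersection of a ball with a convex set. This proves (A1).

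Condition (A2)(i) follows from smoothness and $Dq(0)=0$. For (ii), take $Q=\nabla^2p_y(0)$ if $\nu>0$, and $Q=0$ if $\nu=0$. The constants are uniform by compactness.

For (iii), use the local inverse of $R_\theta$ to define, for small $\eta,\xi\in T_\theta$,

$$\Psi_{\theta,\eta}(\xi)=R_\theta^{-1}\big(R_z(DR_\theta(\eta)\xi)\big)-\eta,\qquad z=R_\theta(\eta).$$

This map is smooth in all variables. It satisfies $\Psi_{\theta,\eta}(0)=0$, $D\Psi_{\theta,\eta}(0)=I$ and $\Psi_{\theta,0}=I$. Its second derivative in $\xi$ is therefore $O(\|\eta\|)$, and

$$\|\Psi_{\theta,\eta}(\xi)-\xi\|\le C\|\eta\|\|\xi\|^2 .$$

Take $\xi=DR_\theta(\eta)^{-1}w$ and $v=\Psi_{\theta,\eta}(\xi)$. Shrinking $\bar r$ and enlarging $\rho$ gives (iii). ∎

Corollary 1.1 follows from this proposition and Theorem 3.2(ii) with $\nu=1$.

## Appendix C. Convergence Analysis

Step 4 of Algorithm 1 and Lemma A.1(a) give $f(\theta_t)\le f(\theta_0)+1$. So all base points lie in $\mathcal K$.

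Fix an epoch and write $\Delta_k=\Delta_{t,k}$. With $Q$ from (A2)(ii), put

$$P(\eta)=\langle\nabla p_y(0),\eta\rangle+\tfrac12\langle Q\eta,\eta\rangle,\qquad\omega=\rho\bar\tau^{1+\nu},\qquad\chi=\kappa^2\bar\tau^4/\mu .$$

The set $D$ is convex and contains $0$. On it,

$$\|\eta\|\le\bar\tau,\quad\|\nabla p_y-\nabla P\|\le\omega,\quad|p_y-P|\le\omega\bar\tau,\quad\|\Pi q(\eta)\|\le\tfrac\kappa2\|\eta\|^2 . \tag{4}$$

We have $x_n=\alpha\sum_ku_k$ and $\bar\eta=\alpha\sum_k\beta_ku_k$, where $\beta_k=(n-k+\frac12)/n$ for $k<n$ and $\beta_n=0$. Thus $\beta_k\in[0,1]$ and $\alpha\sum_k\beta_k\le\frac14$. It follows that $\eta_k\in D$, $\mathcal C\subset D$ and $\bar\eta\in\frac14D$. Define

$$\bar g=\nabla P(\bar\eta),\qquad\Gamma=-\min_{u\in D}\big(\langle\bar g,u\rangle+h(u)\big),\qquad \mathsf d=-\min_{\eta\in\mathcal C\cup\{0\}}(P+h)(\eta).$$

Both $\Gamma$ and $\mathsf d$ are nonnegative. Finally, let

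$$\mathcal E=\frac{L\bar\tau^2}{8n^2}+\bar\tau(\omega+e)+\sum_k\Delta_k+\frac{\bar\tau}n\sum_k\sqrt{L\Delta_k}.$$

**Lemma C.1 (One epoch in the tangent space).**

$$\langle\bar g,\bar\eta\rangle+h(\bar\eta)+3\Gamma\le30\,\mathsf d+9\,\mathcal E .$$

*Proof.* Put $\delta_k=u_k-u_{k-1}$. The midpoint of $x_{k-1}$ and $x_k$ is $\eta_k+\frac\alpha2\delta_k$, so

$$P(x_k)-P(x_{k-1})=\alpha\langle\nabla P(\eta_k),u_k\rangle+\tfrac{\alpha^2}2\langle Q\delta_k,u_k\rangle .$$

By symmetry of $Q$,

$$2\langle Q\delta_k,u_k\rangle=\langle Qu_k,u_k\rangle-\langle Qu_{k-1},u_{k-1}\rangle+\langle Q\delta_k,\delta_k\rangle .$$

Summing over $k$ gives

$$P(x_n)\le\alpha\sum_k\langle\nabla P(\eta_k),u_k\rangle+\tfrac{L\alpha^2}4\Big(\bar\tau^2+\sum_k\|\delta_k\|^2\Big).$$

Lemma A.2 with $\sigma=L\alpha^2/2$ gives, for $u\in D$,

$$\begin{aligned}\alpha\big(\langle g_k,u_k-u\rangle+h(u_k)-h(u)\big)\le{}&\tfrac{L\alpha^2}4\big(\|u-u_{k-1}\|^2-\|u-u_k\|^2-\|\delta_k\|^2\big)\\&+\Delta_k+2\bar\tau\alpha\sqrt{L\Delta_k}.\end{aligned}$$

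Sum these inequalities and add the preceding one. The terms $\|\delta_k\|^2$ cancel. Replacing each $g_k$ by $\nabla P(\eta_k)$ costs at most $\bar\tau(\omega+e)$ in total, and the $\nabla P(\eta_k)$ have mean $\bar g$. With $a=\alpha\sum_kh(u_k)$, minimizing over $u$ yields

$$P(x_n)+a\le\mathcal E-\Gamma/2 . \tag{5}$$

Put $b=\alpha\sum_k\beta_kh(u_k)$. Since $h$ is convex and $h(0)=0$, we have $h(\bar\eta)\le b$. For the same reason, each of

$$c_1=P(\bar\eta/5)+b/5,\qquad c_2=P(x_n-\bar\eta)+a-b,\qquad c_3=P(2x_n)+2a$$

is at least $-\mathsf d$. Moreover,

$$c_0:=\langle\bar g,x_n-\bar\eta\rangle+a-b=\alpha\sum_k(1-\beta_k)\big(\langle\bar g,u_k\rangle+h(u_k)\big)\ge-\Gamma/2 .$$

Expanding $P$ and $\bar g=\nabla P(0)+Q\bar\eta$ verifies the identity

$$\langle\bar g,\bar\eta\rangle+b+3c_0+25c_1+3c_2+\tfrac32c_3=9\big(P(x_n)+a\big).$$

Together with (5), this proves the lemma. ∎

**Lemma C.2 (Return to the manifold).** *For $z=R_\theta(\bar\eta)$,*

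$$S_r(z)\le\frac{\mu L_\psi^2}{2r}+\frac4\tau\Big(\langle\bar g,\bar\eta\rangle+h(\bar\eta)+3\Gamma+\frac\chi{32}+\omega\bar\tau\Big).$$

*Proof.* Let $u^*$ attain the minimum defining $\Gamma$. Since $H$ is finite and convex, there is $\xi\in\partial H(\theta+u^*)$ with $\langle\bar g+\xi,u-u^*\rangle\ge0$ on $D$. By Lemma A.1(b), $\xi\in\operatorname{dom}\psi^*$.

Let $I(x)=H(x)+H^*(\xi)-\langle\xi,x\rangle\ge0$. As $I(\theta+u^*)=0$, every $u\in D$ satisfies

$$I(\theta+u)+\langle\bar g+\xi,u-u^*\rangle=\Gamma+\langle\bar g,u\rangle+h(u). \tag{6}$$

Take $u=0$ and apply Lemma A.1(c). This gives

$$\tfrac\mu4\|\xi-y\|^2\le\Gamma,\qquad\text{hence}\qquad\kappa\bar\tau^2\|\xi-y\|\le2\sqrt{\Gamma\chi}.$$

Set $\delta=\psi(z)+\psi^*(\xi)-\langle\xi,z\rangle$. Lemma A.1(b) gives $\psi^*(\xi)\le H^*(\xi)+\Gamma$, and (4) gives $\|\Pi q(\bar\eta)\|\le\kappa\bar\tau^2/32$. Parts (a) and (d) of that lemma now yield

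$$\begin{aligned}\delta&\le\tfrac{\mu L_\psi^2}2+I(\theta+\bar\eta)+\Gamma+\langle y-\xi,q(\bar\eta)\rangle+\|\Pi q(\bar\eta)\|^2/\mu\\&\le\tfrac{\mu L_\psi^2}2+I(\theta+\bar\eta)+\Gamma+\tfrac1{16}\sqrt{\Gamma\chi}+\tfrac\chi{1024}.\end{aligned} \tag{7}$$

Next let $w\in T_z(\tau/4)$, and take $v$ from (A2)(iii). Then $\bar\eta+v\in D$ and $\|v\|\le\bar\tau/2$. By the chain rule,

$$\langle\operatorname{grad}\varphi(z)+\xi,DR_\theta(\bar\eta)v\rangle=\langle\nabla p_y(\bar\eta)+\xi,v\rangle+\langle\xi-y,Dq(\bar\eta)v\rangle .$$

Using (A2), (4), and then the optimality of $u^*$ tested at $\bar\eta+v$, we get

$$\begin{aligned}-\langle\operatorname{grad}\varphi(z)+\xi,w\rangle&\le-\langle\bar g+\xi,v\rangle+\omega\bar\tau+\tfrac14\sqrt{\Gamma\chi}\\&\le\langle\bar g+\xi,\bar\eta-u^*\rangle+\omega\bar\tau+\tfrac14\sqrt{\Gamma\chi}.\end{aligned} \tag{8}$$

For $w\in T_z(r)$, Fenchel's inequality gives $\ell_z(w)\le\delta-\langle\operatorname{grad}\varphi(z)+\xi,w\rangle$, and convexity gives $\frac\tau{4r}w\in T_z(\tau/4)$. So $S_r(z)$ is at most $\delta/r$ plus $4/\tau$ times the right side of (8).

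Insert (7), using $1/r\le4/\tau$ on all its terms but the first. Conclude by (6) at $u=\bar\eta$ and the bound $\frac5{16}\sqrt{\Gamma\chi}\le\Gamma+\frac{25}{1024}\chi$. ∎

*Proof of Theorem 3.2.* By Lemma A.1(c), (d) and (4), every $\eta\in D$ satisfies

$$f_\mu(R_\theta(\eta))-f_\mu(\theta)\le(P+h)(\eta)+\omega\bar\tau+\chi/4 .$$

Put $d_t=f_\mu(\theta_{t-1})-f_\mu(\theta_t)\ge0$. Step 4 then gives $\mathsf d\le d_t+\zeta_t+\omega\bar\tau+\chi/4$. Lemmas C.1 and C.2 imply

$$S_r(z_t)\le\frac{\mu L_\psi^2}{2r}+\frac4\tau\big(30d_t+30\zeta_t+31\omega\bar\tau+8\chi+9\mathcal E\big). \tag{9}$$

Since $\sum_td_t\le M$, averaging proves (i).

For (ii), set $\varepsilon'=\varepsilon/\sqrt m$, and $\mu=\varepsilon r/(3L_\psi^2)$ if $\kappa>0$. Choose

$$\bar\tau=\min\Big\{\sqrt m\,r,\ \Big(\frac{\varepsilon'}{1000\rho}\Big)^{\frac1{1+\nu}},\ \Big(\frac{\varepsilon'\mu}{200\kappa^2}\Big)^{\frac13}\Big\},\quad n=\Big\lceil\sqrt{\frac{30L\bar\tau}{\varepsilon'}}\Big\rceil,\quad T=1+\Big\lfloor\frac{720M}{\tau\varepsilon}\Big\rfloor, \tag{10}$$

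omitting the third entry of the minimum if $\kappa=0$. Each of the five terms preceding Err in (3) is then at most $\varepsilon/6$.

Since $r\ge\varepsilon$, we have $\tau\gtrsim\varepsilon$. Hence $n\asymp\sqrt{\tau/\varepsilon}$ and $N=O(\varepsilon^{-3/2}\tau^{-1/2})$, which is the stated bound. Also $n/\tau=O(1/\varepsilon)$. By Jensen's inequality, the error conditions give $\mathrm{Err}\le\varepsilon/6$ when $c$ is small.

For (iii), keep $\mu,\tau,n$, fix any $c'>0$, and take $T=\lceil c'\varepsilon^{-2}/n\rceil$. Then $T\tau\varepsilon\gtrsim c'\sqrt{\tau/\varepsilon}\to\infty$, so the terms of (3) with denominator $T\tau$ are $o(\varepsilon)$. For a summable sequence, Cauchy–Schwarz on its tails gives $\sum_{j\le N}\sqrt{\Delta_j}=o(\sqrt N)$. Thus $\mathrm{Err}=o(\varepsilon)$. As $c'$ is arbitrary, (iii) follows. ∎

## Appendix D. Proof of the Lower Bound

The hard instance is a chain of variables $s_j$, each pushed forward by its predecessor. The smooth part switches this force off only after a long stretch of the chain has advanced. The nonsmooth part penalizes $(s_j-\tau)^2>\tau^2$, so a few large variables cannot imitate a long stretch. Because this penalty acts through the curvature of $\mathcal P_d$, it never opposes an increase of $s_j$ when $s_j\le\tau$.

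### D.1. Construction

Let $A$ be a large absolute constant. Below, $C$ denotes absolute constants independent of $A$. We fix $A$ first, and then take $\varepsilon_0$ small. Set

$$\tau=A^2(\varepsilon^2r)^{1/3},\qquad\gamma=\frac{A\varepsilon}\tau,\qquad n=\Big\lfloor\frac1{40\sqrt\gamma}\Big\rfloor,\qquad k=\lfloor\gamma^{-2}\rfloor,$$

$$K=\Big\lfloor\frac1{\gamma\tau^2k}\Big\rfloor,\qquad J=Kk,\qquad\varrho=4\tau\sqrt k .$$

Then $\varepsilon/\tau\le A^{-2}$, $\gamma\le1/A$ and $\gamma\tau^2k\le A^5\varepsilon r$. We may therefore assume

$$n\ge1,\quad\tau\le1,\quad K\ge128,\quad\tfrac12\le\gamma\tau^2J\le1,\quad\varrho\ge2\tau/\gamma .$$

Take three orthonormal families in $\mathbb R^d$: $\{u_j\}$, $\{a_j,a_j'\}$ and $\{e_{j,l}\}$, where $1\le j\le J$ and $1\le l\le2n$. They will be chosen in D.3. Put $b_j=(a_j+a_j')/\sqrt2$. For $(X,Y,y)\in\mathbb E$, define

$$s_j=u_j^\top Xb_j,\qquad Y_j=a_j^\top Ya_j',\qquad y_{j,l}=\langle e_{j,l},y\rangle,$$

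$$Z=X-\sum_js_ju_jb_j^\top,\qquad y^\perp=y-\sum_{j,l}y_{j,l}e_{j,l}.$$

Set $s_0=2\tau$, $y_{j,0}=s_{j-1}/\sqrt n$, and

$$t_j=\frac12\Big(s_j+\frac1{\sqrt n}\sum_{l>n}y_{j,l}\Big).$$

We view $t_j$ as a value on the *edge* $j$ joining the *sites* $j-1$ and $j$. For $0\le i\le K-64$, the *window* $I_i$ consists of the edges $ik+1,\dots,ik+64k$. Each edge lies in at most 64 windows. Define

$$\Phi=\gamma\varrho^2\sum_i\Big(1-\frac{\|t_{I_i}\|^2}{\varrho^2}\Big)_+^3,$$

$$\varphi=\Phi+\frac12\sum_{j,l}(y_{j,l}-y_{j,l-1})^2+2\|Z\|^2+\|y^\perp\|^2,\qquad\psi=\|s_-\|+\big\|\big((Y_j-\tau s_j)_+\big)_j\big\| .$$

Here $s=(s_1,\dots,s_J)$, and the subscripts $\pm$ denote positive and negative parts. Since $u_j^\top Zb_j=0$, on $\mathcal P_d$ we have

$$Y_j=\tfrac12s_j^2+\langle Za_j,Za_j'\rangle,\qquad\sum_j|\langle Za_j,Za_j'\rangle|\le\tfrac12\|Z\|^2 . \tag{11}$$

**Regularity.** The function $\psi$ is convex and $3$-Lipschitz. The Hessian of $(1-\|x\|^2)_+^3$ is bounded and Lipschitz, with constants independent of the dimension. Since the windows have bounded overlap, $\nabla\varphi$ is $C_0$-Lipschitz. The Lipschitz constant of $\nabla^2\varphi$ is at most

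$$C\gamma/\varrho\le C\gamma^2/\tau=C/(A^4r)\le1/r .$$

Clearly $f\ge0$, and $f(0)\le16\gamma\tau^2J+2\tau^2\le18$. On a sublevel set, $Z$ and $y^\perp$ are bounded. Then $s$ is bounded by (11), and hence so are the $y_{j,l}$. Thus sublevel sets are compact.

**Assumptions.** The sets $T_\theta(r)$ are balls, so (A1) holds. Tangent vectors have the form $U=(\dot X,X^\top\dot X+\dot X^\top X,\dot y)$, and $q(U)=(0,\dot X^\top\dot X,0)$. This gives (A2)(i) with $\kappa=2$. Since $\varphi$ does not depend on $Y$, its pullback is $\varphi(\theta+U)$, which gives (ii).

For (iii), let $v$ have the same components $\dot X,\dot y$ as $w$. Then $R_\theta(\eta+v)=R_z(w)$, $DR_\theta(\eta)v=w$, and $\|v-w\|\le2\|\eta\|\|w\|$.

### D.2. An unfinished chain is not stationary

**Lemma D.1.** *If $\theta\in\mathcal P_d$ has $s_j=0$ for all $j>J/2$, then $S_r(\theta)>\varepsilon$.*

*Proof.* Suppose $S_r(\theta)\le\varepsilon$. By concavity of $\ell_\theta$,

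$$\ell_\theta(U)\le\varepsilon\max\{r,\|U\|\}\qquad\text{for all }U\in T_\theta. \tag{12}$$

Applying this to large multiples of $U$ shows that

$$\psi(\theta+\lambda U)\le\psi(\theta)\ \text{ for all }\lambda>0\quad\Longrightarrow\quad-D\varphi(\theta)[U]\le\varepsilon\|U\| . \tag{13}$$

Define

$$\pi_i=6\Big(1-\frac{\|t_{I_i}\|^2}{\varrho^2}\Big)_+^2,\qquad\alpha_j=\sum_{i:\,j\in I_i}\pi_i\le384,\qquad F_j=-\frac{\partial\Phi}{\partial t_j}=\gamma\alpha_jt_j .$$

Put $g_j=(F_j+F_{j+1})/2$, with $F_{J+1}=0$. Since $\pi_i>0$ implies $\|t_{I_i}\|<\varrho$,

$$\gamma\sum_j\alpha_jt_j^2\le C,\qquad\|g\|^2\le\|F\|^2\le64\gamma^2\sum_i\pi_i^2\|t_{I_i}\|^2\le C\gamma . \tag{14}$$

For $v\in\mathbb R^J$, with $v_0=0$, let $U(v,\sigma)$ be the tangent vector with

$$\dot X=\sum_jv_ju_jb_j^\top-\sigma Z,\qquad\dot y=\sum_{j,l}\frac{v_{j-1}}{\sqrt n}e_{j,l}.$$

It leaves every difference $y_{j,l}-y_{j,l-1}$ unchanged. Along it, $\dot s=v$, $\dot t_j=(v_{j-1}+v_j)/2$, and

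$$\dot Y_j=s_jv_j-2\sigma\langle Za_j,Za_j'\rangle,\qquad-D\varphi(\theta)[U(v,\sigma)]=\langle g,v\rangle+4\sigma\|Z\|^2 . \tag{15}$$

**Step 1: eliminating the paths.** Let $\hat y_j=(y_{j,l}-y_{j,0})_{l=1}^{2n}$. The $j$th path contributes $\frac12\langle\mathsf D\hat y_j,\hat y_j\rangle$ to $\varphi$, for a fixed symmetric matrix $\mathsf D$. Cauchy–Schwarz gives $\hat y_{j,l}^2\le l\,\langle\mathsf D\hat y_j,\hat y_j\rangle$, so $\mathsf D\succeq(3n^2)^{-1}I$.

With the unit vector $\iota=n^{-1/2}\mathbf 1_{l>n}$, we have

$$2t_j=s_{j-1}+s_j+\langle\iota,\hat y_j\rangle .$$

As $\psi$ does not depend on $y$, (13) gives $\sum_j\|\mathsf D\hat y_j-\frac12F_j\iota\|^2\le\varepsilon^2$. Hence $\langle\iota,\hat y_j\rangle=\beta\alpha_jt_j+o_j'$, where $\beta=\frac\gamma2\langle\iota,\mathsf D^{-1}\iota\rangle$ and $\|o'\|\le3n^2\varepsilon$. Since $0\le\beta\alpha_j\le576\gamma n^2\le\frac12$, solving for $t_j$ yields

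$$t_j=\lambda_j(s_{j-1}+s_j)+o_j,\qquad\lambda_j\in[\tfrac12,\tfrac23],\qquad\|o\|\le\varepsilon/\gamma=\tau/A . \tag{16}$$

**Step 2: a first bound on the penalty.** Let $v=\operatorname{Proj}_{[0,2\tau]^J}(s)-s$, $c_j=s_j^2/2-\tau s_j$ and $\Xi=\|c_+\|+\|Z\|^2$. Direct calculation gives

$$(c_j)_+=\tau|v_j|+v_j^2/2,\qquad c_j+(s_j-\tau)v_j\le0 .$$

In particular,

$$\tau\|v\|\le\Xi,\qquad\|v\|_\infty^2\le2\Xi,\qquad\|(s_jv_j)_j\|\le2\Xi,\qquad\|s\|_\infty\le2\tau+\sqrt{2\Xi}.$$

Take $U=U(v,\frac12)$. By (11) and (15), $\psi(\theta+U)=0$ and $\ell_\theta(U)\ge\Xi+\langle g,v\rangle$. Also

$$\|X^\top\dot X\|\le\|(s_jv_j)_j\|+(\|s\|_\infty+\|v\|_\infty)\|Z\|+\|Z\|^2 .$$

Thus $\|U\|\le C(\Xi/\tau+\sqrt\Xi)$. Since $\varepsilon/\tau\le A^{-2}$, we get $\varepsilon\|U\|\le\Xi/2+C\varepsilon^2$. Now (12) and $\varepsilon\le r$ give

$$\Xi\le C\varepsilon r+2|\langle g,v\rangle| . \tag{17}$$

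By (16), $|v_{j-1}+v_j|\le2|t_j|+2|o_j|+4\tau$. With (14), this yields

$$|\langle g,v\rangle|\le\gamma\sum_j\alpha_jt_j^2+\|F\|\big(\|o\|+2\tau\sqrt J\big)\le C .$$

So $\Xi\le C$, and the operator norm of $X$ is at most $C$. Consequently,

$$\|U(v',0)\|\le C\|v'\|\qquad\text{for all }v'\in\mathbb R^J .$$

**Step 3: forces near low sites are small.** Call a site $j$ *low* if $s_j\le\tau$, and *high* otherwise. Let $\Lambda$ be the set of low sites, and $\Lambda'$ the set of edges with a low endpoint.

If $v'\ge0$ is supported on $\Lambda$, then by (15) both terms of $\psi$ are nonincreasing along the entire ray generated by $U(v',0)$. Hence (13) gives $\|(g_\Lambda)_+\|\le C\varepsilon$.

Taking $v'=s_-$ in (12), and using $\|g\|\le\frac12$ from (14), we get

$$\tfrac12\|s_-\|\le\varepsilon\max\{r,C\|s_-\|\}.$$

Therefore $\|s_-\|\le2\varepsilon$. By (16), $\|t_-\|\le C\varepsilon/\gamma$, and so $\|F_-\|\le C\varepsilon$. Since $F_j+F_{j+1}=2g_j$, these bounds imply

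$$\|F_{\Lambda'}\|\le C\varepsilon . \tag{18}$$

**Step 4: the penalty is small.** Let $\mathcal I$ be the set of windows that have $\pi_i>0$ and contain a high site. If all sites of a window are high, (16) gives $\|t_{I_i}\|\ge8\tau\sqrt k-\tau/A\ge\varrho$, so $\pi_i=0$.

Each window $i\in\mathcal I$ therefore contains an edge $j$ joining a low site and a high site. On that edge,

$$t_j\ge(\tau-2\varepsilon)/2-\tau/A\ge\tau/4,\qquad\text{so}\qquad\gamma\pi_i\tau\le4F_j .$$

By (18) and bounded overlap, $\sum_{i\in\mathcal I}(\gamma\pi_i\tau)^2\le C\varepsilon^2$. Only windows in $\mathcal I$ contribute to $F_j$ for $j\notin\Lambda'$. Hence

$$\|F\|^2\le C\varepsilon^2+64\gamma^2\varrho^2\sum_{i\in\mathcal I}\pi_i^2\le Ck\varepsilon^2\le C\tau^2/A^2 .$$

It follows that $2|\langle g,v\rangle|\le C\tau\|v\|/A\le\Xi/2$. Then (17) gives $\Xi\le C\varepsilon r$, and

$$\frac{\|v\|}\varrho\le\frac{C\varepsilon r\gamma}{\tau^2}=\frac C{A^5}. \tag{19}$$

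**Step 5: the force at the front is large.** Let $j_*$ be the last site with $s_{j_*}>\tau/8$. It exists because $s_0=2\tau$, and $j_*\le J/2$ by hypothesis. Put $i=\lfloor j_*/k\rfloor\le K-64$. The window $I_i$ contains the edge $j_*+1$.

At most $k$ sites of this window have index at most $j_*$. The remaining sites, at most $64k$ in number, have $s_j\le\tau/8$. So the vector of its site values has norm at most

$$\big(4\tau^2k+\tau^2k\big)^{1/2}+\|v\|=\tfrac{\sqrt5}4\varrho+\|v\| .$$

By (16) and (19),

$$\|t_{I_i}\|\le\tfrac{\sqrt5}3\varrho+\tfrac43\|v\|+\tau/A\le0.8\,\varrho,$$

and hence $\pi_i\ge\frac12$. Also $t_{j_*+1}\ge(\tau/8-2\varepsilon)/2-\tau/A\ge\tau/20$. Therefore

$$F_{j_*+1}\ge\gamma\tau/40=A\varepsilon/40 .$$

The site $j_*+1$ is low, so this contradicts (18) when $A$ is large. ∎

### D.3. Proof of Theorem 3.3

Assign *level* $(j-1)(n+1)+l$ to the coordinate $y_{j,l}$ for $1\le l\le n$. Assign level $j(n+1)$ to $s_j$, $Y_j$, and the $y_{j,l}$ with $l>n$.

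Suppose all coordinates of level at least $p$ vanish at $x$. The path terms couple only equal or consecutive levels, and $F_j=0$ whenever $t_j=0$. Thus $\varphi(x)$, $\nabla\varphi(x)$ and $\psi(x)$ are determined by $x$ and the vectors defining the levels up to $p$.

We choose these vectors while the algorithm runs, and keep a list of points. At call $p$, with query $(x,G)$, proceed as follows.

1. Add $x$ to the list.
2. Choose the vectors of level $p$, orthonormal to the earlier members of their families, so that the level-$p$ coordinates vanish at every listed point $(X,Y,y)$. Take $e_{j,l}\perp y$ for all listed $y$. For a site $j$, first choose $a_j$, then $a_j'\perp Y^\top a_j$, and then $u_j\perp Xb_j$, for all listed $X,Y$. These are finitely many linear conditions, so they can be met when $d$ is large.
3. Let $\psi^{[p]}\le\psi$ be obtained by omitting the sites of level greater than $p$ from both norms in $\psi$. Return $\varphi(x)$, $\nabla\varphi(x)$, $\psi(x)$, and $x'=\arg\min(\psi^{[p]}+G)$. Add $x'$ to the list.

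After the last call, add the output to the list and choose all remaining vectors in the same way.

All later coordinates vanish at $x'$, so $\psi(x')=\psi^{[p]}(x')$. Hence $x'$ is also the unique minimizer of $\psi+G$, and every answer is correct for the final instance.

If the algorithm makes at most $nJ/2$ calls, its output has $s_j=0$ for $j>J/2$. Lemma D.1 then gives $S_r>\varepsilon$. Finally, for absolute constants $c_1,c>0$,

$$\frac{nJ}2\ge\frac{c_1}{\gamma^{3/2}\tau^2}=c\,\varepsilon^{-11/6}r^{-1/6}.$$

It remains to check the matching upper bound. Each subproblem of Algorithm 1 takes one call: write the envelope in $H$ as a minimum over $x'$, and minimize over $u$ first. What remains is $\psi(x')$ plus a known strongly convex function, up to a positive factor, and $u_k$ is recovered from the minimizer $x'$. Each epoch needs $O(1)$ further calls.

With $\nu=1$ and $\rho=1/r$, the radius in (10) is of order

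$$\min\{r,\sqrt{\varepsilon r},(\varepsilon^2r)^{1/3}\}=(\varepsilon^2r)^{1/3}.$$

So $N=O(\varepsilon^{-11/6}r^{-1/6})$ with an absolute constant. By (9), the algorithm may return $z_t$ for the epoch with the smallest decrease $d_t$. ∎
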